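# Sharp Minimax Tests in Additive Interaction Models with Many Weakly Dependent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mammen and Sperlich derived a normal limit and a bootstrap approximation for a test of one term in an additive model of fixed size. This paper constructs a test of many overlapping terms at once, proves the corresponding limit theorems, and shows that the test attains the exact asymptotic minimax power. The leading case is additivity against all pairwise interactions of $d\le n^{1-\delta}$ covariates, without sparsity. For interactions in a cosine Sobolev ellipsoid of order $\beta>1/2$, the separation rate is $(d/n)^{\beta/(2\beta+1)}$. We find the exact constant for known and for unknown $\beta$. The design is unknown. It is assumed to be weakly dependent, to have continuous marginal densities bounded above and below, and to satisfy an eigenvalue condition. The main effects need only be Hölder continuous of order $1/2$, with square summable constants. The errors may be heteroskedastic, with variances in a fixed range and bounded fourth moments. In fixed dimension, terms of any order are allowed.

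*Key words:* Nonparametric Testing; Interactions; Growing Dimension; Exact Constants; Wild Bootstrap.

*Journal of Economic Literature Classification:* C12, C14

# 1 Introduction

Additive models are most useful when there are many covariates, since unrestricted smoothing is then out of reach. This is also where additivity is hardest to check. The $d(d-1)/2$ pairwise interactions overlap, and they may outnumber the observations.

Mammen and Sperlich (2010) test whether one component of an additive model splits further or vanishes. Their statistic compares a smooth backfitting estimate with its projection onto the hypothesis. Their Theorem 3.1 states a normal limit under local alternatives, and their Theorem 3.2 justifies the wild bootstrap. The number of components is fixed, the components do not overlap, and the model must be estimated under the alternative. They do not ask whether the power is the best possible.

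In this paper we use a different statistic, which fits only the hypothesis. It applies to both of their testing problems and goes further in three respects.

(a) Many overlapping terms are tested together. If no term has more than two arguments and the covariates are weakly dependent, their number may grow almost as fast as $n$. The number of tested coefficients may be almost $n^2$.

(b) The test has the largest possible asymptotic minimax power over Sobolev ellipsoids of order $\beta>q/4$, where $q$ is the order of the tested terms. Knowing the design would not help. For unknown smoothness we find the exact detection boundary.

(c) No derivatives of the design densities are needed, and in the test for pure additivity none of the main effects. We do assume continuity of more marginal densities than Mammen and Sperlich.

Mammen and Sperlich (2022) extend the backfitting test to generalized structured models. For a fixed number of covariates, rates of testing are studied by Fan and Jiang (2005), Abramovich, De Feis and Sapatinas (2009), Chatla (2022), and Cho and Liu (2026). Exact constants go back to Ermakov (1990) in the white noise model. For adaptation in that model see Spokoiny (1996), Ingster and Suslina (2003, Chapter 7), and Ji and Nussbaum (2017). Gayraud and Ingster (2012) and Kotekal and Gao (2023) allow many components, in white noise and with a simple hypothesis.

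In regression, Ingster and Sapatinas (2009) obtain exact constants for a simple hypothesis and a known design. The closest result to ours is that of Comminges and Dalalyan (2013), who treat composite hypotheses. They assume a uniform design, i.i.d. errors of known variance and $o(n)$ tested coefficients, and they leave adaptation open. Anatolyev and Sølvsten (2023) allow many linear restrictions and heteroskedasticity, with fewer regressors than observations. We know of no earlier exact constant for testing additivity under an unknown dependent design of growing dimension.

Several of our tools are borrowed. The frequency weights are Ermakov's, and inverse density weighting is standard in series estimation (Efromovich, 1999). Diagonal terms are removed as in Chen and Qin (2010). The wild bootstrap of Härdle and Mammen (1993) is applied to groups, as in Cameron, Gelbach and Miller (2008). The lower bounds combine a second moment with a limit law, in the manner of Janson (1995), and use Ingster's truncation of mixtures.

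Section 2 defines estimates of the interaction coefficients and expands them. Section 3 contains the test and the main results. Section 4 works out the test for pure additivity, and Section 5 discusses limitations. Assumptions and proofs are in the appendices.

# 2 Estimating Interactions from Grouped Residuals

We observe $n$ independent copies $(X^i,Y^i)$ of $(X,Y)$, where $Y=m(X)+\varepsilon$ and $X\in[0,1]^d$. The model may depend on $n$. The density of $X_U=(X_j)_{j\in U}$ is $p_U$. We write $\|\cdot\|_r$ for the $L_r$ norm under the law of $X$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $\mathcal S_0$ be a nonempty family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets. Let $\mathcal A$ be a family of $M$ *tested sets* of size $q$. No tested set belongs to $\mathcal S_0$, but the intersection of any two does. Let $\mathcal S$ consist of $\mathcal S_0$ and all subsets of tested sets. The model is
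$$
m(x)=\sum_{U\in\mathcal S}m_U(x_U),\qquad \int m_U(x_U)p_j(x_j)\,dx_j=0\quad(j\in U).\tag{1}
$$
Every sum $g$ of square integrable functions of $x_U$, $U\in\mathcal S$, has a unique decomposition $g=\sum g_U$ of this form. We call such a $g$ a *model function*, and put $Qg=\sum_{U\notin\mathcal S_0}g_U$. The hypothesis is
$$
H_0:\quad \Delta:=Qm=0.\tag{2}
$$
The two hypotheses of Mammen and Sperlich correspond to $M=1$, with their first block of covariates as the tested set.

Let $\phi_0=1$, $\phi_l(t)=\sqrt2\cos(\pi lt)$ and $\phi_k(x)=\prod_j\phi_{k_j}(x_j)$. Put $\mathcal K=\{k\in\mathbb N_0^d:\operatorname{supp}k\in\mathcal S\setminus\mathcal S_0\}$. The support of $k\in\mathcal K$ lies in exactly one tested set $S(k)$. Define
$$
\theta_k=\int m\phi_k\,dx,\qquad k_*=\min_{j\in S(k)}k_j\qquad(k\in\mathcal K).
$$
Then $H_0$ means $\theta=0$, and $|\theta|$ is the Lebesgue $L_2$ distance from $m$ to the hypothesis. Throughout,
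$$
\ell=\log\log n,\qquad \kappa=\lceil\log n\rceil,\qquad B=\lceil e^{\sqrt{\log n}}\rceil .
$$

Set aside $\lfloor\sqrt n\rfloor$ observations as a pilot sample. Let
$$
\mathcal Fg=\sum_k\prod_j\Big(1-\frac{k_j}{\kappa+1}\Big)_+\Big(\int g\phi_k\Big)\phi_k
$$
be the Fejér mean. For $S\in\mathcal A$, let $\hat p_S$ be $\mathcal Fp_S$ with the coefficients replaced by pilot averages. Put $\hat w_S=\mathcal F[1/\max(\hat p_S,1/\kappa)]$.

Choose $\beta>0$ and a cutoff $\omega$, which acts as an inverse bandwidth. Put
$$
\lambda_k=\big(1-(|k|/\omega)^{2\beta}\big)_+,\qquad K=\omega/\log n,\qquad D=M\omega^q,\qquad r_n^2=\sqrt D/n .
$$
The vector $\chi=(\chi^{(1)},\chi^{(2)})$ has the entries
$$
\begin{aligned}
\chi^{(1)}_k&=\sqrt{\lambda_k}\,\hat w_{S(k)}\phi_k, &&k\in\mathcal K_1=\{k\in\mathcal K:k_*>K,\ |k|\le\omega\},\\
\chi^{(2)}_k&=\sqrt\ell\,\phi_k, &&k\in\mathcal K_2=\{k\in\mathcal K:k_*\le2K,\ |k|\le\ell\omega\}.
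\end{aligned}
$$
At the frequencies in $\mathcal K_1$, different terms of the model are almost uncorrelated. At those in $\mathcal K_2$ they are not, and their covariance matrix may be too large to estimate. However, $\mathcal K_2$ is small enough to receive a large weight at no cost in asymptotic variance.

To fit the hypothesis, let $V_U$ be the space of cosine polynomials in $x_U$ of degree at most $H_U$ in each variable. Put
$$
V=\sum_{U\in\mathcal S_0}V_U,\qquad N=\dim V,\qquad N_*=\max_U\dim V_U .
$$
Split the remaining observations into $B$ groups of equal size $b\sim n/B$, discarding fewer than $B$. Within each group, regress $Y$ on $V$ by least squares and call the residuals $\hat\varepsilon^i$. Define
$$
Z_a=\frac1b\sum_{i\in\text{group }a}\chi(X^i)\hat\varepsilon^i,\qquad a=1,\dots,B .
$$

Let $\tilde g$ denote the residual of $g$ after projection onto $V$ in the norm $\|\cdot\|_2$. Conditionally on the pilot sample, put
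$$
\mu=EZ_a,\qquad \Gamma=E[\varepsilon^2\tilde\chi(X)\tilde\chi(X)^T],\qquad \tau=\|\Gamma\|_F .
$$
The design will enter the constants through
$$
J_S=\int p_S^{-2}\,dx_S,\qquad J=\sum_{S\in\mathcal A}J_S,\qquad \Lambda=\sum_{k\in\mathcal K}\lambda_k^2J_{S(k)} .
$$
Below, $\sigma^2$ is the upper bound on the error variance in (A4). Constants $c,C>0$ and terms $o(1)$ are uniform over all distributions that satisfy the stated assumptions. A term is *negligible* if it is $O(n^{-A})$ for every $A$.

**Theorem 2.1.** *Assume (A1)–(A6) and $\|\Delta-E\Delta\|_4\le C$. Outside a pilot event of negligible probability, and conditionally on the pilot sample,*
$$
Z_a=\mu+\frac1b\sum_{i\in\text{group }a}\varepsilon^i\tilde\chi(X^i)+R_a,\qquad ER_a=0,
$$
*where the following bounds hold.*

*(a) $\|\Gamma\|_{op}\le C\ell$ and $cD\le\tau^2\le(1+o(1))\sigma^4\Lambda$.*

*(b) $|\mu|^2\le C\ell(|\theta|^2+n^{-2\delta}r_n^2)$ and*
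$$
b\|\operatorname{Cov}R_a\|_F\le(\log n)^C\,\tau\,\big\{n^{-c}(1+|\theta|^2/r_n^2)+\|\Delta-E\Delta\|_4^2\big\}.
$$

*(c) If $\sum_{|k|>\ell\omega}\theta_k^2=o(|\theta|^2)$, then $|\mu|^2\ge\sum_k\lambda_k\theta_k^2-o(|\theta|^2+r_n^2)$.*

# 3 Testing Many Interaction Terms

Our statistic is
$$
T_n=\frac{\sum_{a\ne a'}Z_a^TZ_{a'}}{\{2\sum_{a\ne a'}(Z_a^TZ_{a'})^2\}^{1/2}},\tag{3}
$$
with $0/0=0$. It needs no estimate of the variance function. Put
$$
\gamma_n=\frac{b\sqrt{B(B-1)}\,|\mu|^2}{\sqrt2\,\tau}\sim\frac{n|\mu|^2}{\sqrt2\,\tau}.\tag{4}
$$

**Theorem 3.1.** *Assume (A1)–(A6), $|\theta|\le r_n\log n$ and $\|\Delta-E\Delta\|_4\le n^{-\delta}$. Outside a pilot event of negligible probability,*
$$
\sup_x|P(T_n\le x\mid\text{pilot})-\Phi(x-\gamma_n)|\le CB^{-1/5}.
$$
*Under $H_0$ we have $\sup_x|P(T_n\le x)-\Phi(x)|\le CB^{-1/5}$.*

For $M=1$ and $\omega=1/h$ we get $r_n=n^{-1/2}h^{-q/4}$. This is the scale of the local alternatives of Mammen and Sperlich.

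For the wild bootstrap, draw independent uniform signs $\eta_1,\dots,\eta_B$ and compute $T_n^*$ from (3) with $\eta_aZ_a$ in place of $Z_a$. The *bootstrap test* rejects if $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $T_n^*$, where $0<\alpha<1$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $\sup_x|P(T_n^*\le x\mid\text{data})-\Phi(x)|\to0$ in probability. Under $H_0$ the rejection probability of the bootstrap test tends to $\alpha$. Both statements hold uniformly.*

We turn to optimality. Fix a sequence of designs. Let $\mathcal P_0$ be the set of distributions with these designs that satisfy (1), (A4), (A6) and $H_0$. Define $\mathcal P_1(\beta,L,\rho)$ in the same way, with $H_0$ replaced by
$$
\sum_{k\in\mathcal K}(\pi|k|)^{2\beta}\theta_k^2\le L^2,\qquad|\theta|\ge\rho .
$$
Let $\Omega_q$ be the volume of $\{x\in[0,\infty)^q:|x|\le1\}$, and set
$$
\omega=\frac1\pi\Big(\frac{(4\beta+q)L^2}{q\rho^2}\Big)^{1/(2\beta)},\qquad
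u_n^2=\frac{2\beta+q}{4\beta+q}\cdot\frac{n^2\rho^4}{\Omega_q\,\omega^q\,\sigma^4J}.\tag{5}
$$
Let $P_0\in\mathcal P_0$ be the law under which $Y$ is $N(0,\sigma^2)$ and independent of $X$. Put $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.3.** *Fix $\beta>q/4$ and $L>0$. Let $\rho=\rho_n$ be such that $u_n\to u\in(0,\infty)$. Assume (A1)–(A3) and (A5), with $\omega$ as in (5).*

*(i) The bootstrap test has asymptotic level $\alpha$ on $\mathcal P_0$. Its minimal power over $\mathcal P_1(\beta,L,\rho)$ is at least $\Phi(u-z_\alpha)-o(1)$.*

*(ii) Every sequence of tests with rejection probability at most $\alpha+o(1)$ under $P_0$ has minimal power at most $\Phi(u-z_\alpha)+o(1)$ over $\mathcal P_1(\beta,L,\rho)$. This includes tests that use the design distribution and $\sigma$.*

The separation rate is therefore $(\sqrt M/n)^{2\beta/(4\beta+q)}$. The constant depends on the design only through the marginal densities of the tested sets.

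Now suppose we know only that $\beta\in[\beta_1,\beta_2]$ and $L\in[L_1,L_2]$, where $q/4<\beta_1<\beta_2$ and $L_1>0$. Put
$$
\omega_-=(n^2/M)^{1/(4\beta_2+q)}/\log n,\qquad\omega_+=(n^2/M)^{1/(4\beta_1+q)} .
$$
Take $\lceil\ell\rceil$ equally spaced values of $\beta$ from $\beta_1$ to $\beta_2$, and all cutoffs $\omega_-(1+1/\ell)^i\le\omega_+$, $i\ge0$. This gives $G\le C\ell^2\log n$ statistics (3). The *adaptive test* rejects if one of them exceeds $\sqrt{2\log G}$. Let $\rho_n^*(\beta,L)$ be the value of $\rho$ for which $u_n^2=2\log\log n$.

**Theorem 3.4.** *Assume (A1)–(A3), and let (A5) and (A6) be imposed for all $\omega\in[\omega_-,\omega_+]$. Fix $\eta\in(0,1)$.*

*(i) The size of the adaptive test on $\mathcal P_0$ tends to zero. Its minimal power over $\bigcup_{\beta,L}\mathcal P_1(\beta,L,(1+\eta)\rho_n^*(\beta,L))$ tends to one.*

*(ii) For every $L\in[L_1,L_2]$ and every sequence of tests, the minimal power over $\bigcup_\beta\mathcal P_1(\beta,L,(1-\eta)\rho_n^*(\beta,L))$ exceeds the rejection probability under $P_0$ by at most $o(1)$.*

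# 4 The Test for Pure Additivity

We first give designs that satisfy our assumptions.

**Proposition 4.1.** *Under (A1), assumptions (A2) and (A3) hold in each of the following cases.*

*(i) The dimension and the design are fixed, and $X$ has a positive continuous density on $[0,1]^d$.*

*(ii) In some order, which need not be known, $X_1,\dots,X_d$ form a Markov chain. Its initial and transition densities lie between two positive constants and have a common modulus of continuity.*

Now let $\mathcal S_0$ consist of the empty set and all singletons, and let $\mathcal A$ consist of all pairs. Suppose that the main effects in (1) satisfy
$$
|m_j(x)-m_j(x')|\le C_j|x-x'|^s,\qquad\sum_jC_j^2\le C.\tag{6}
$$

**Corollary 4.1.** *Let $2\le d\le n^{1-\delta_0}$ for some $\delta_0>0$. Let $\beta>1/2$ and $\beta/(2\beta+1)<s\le1$. Assume (A2) and (A3), and define $\mathcal P_0,\mathcal P_1$ with (6) in place of (A6). Use degrees $H=\lceil(n/d)^\vartheta\rceil$, where $\max\{1/2,\beta/(s(2\beta+1))\}<\vartheta<1$. Then the conclusions of Theorem 3.3 hold with*
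$$
\rho_n=\left\{\frac{(2\beta+1)^{1+1/\beta}L^{2/\beta}\sigma^4u^2}{4\pi(\beta+1)\,n^2}\sum_{j<l}\int p_{jl}^{-2}\right\}^{\beta/(4\beta+2)}\asymp\Big(\frac dn\Big)^{\beta/(2\beta+1)} .
$$
*If $\beta_1>1/2$ and the conditions on $s,\vartheta$ hold for $\beta_2$, the conclusions of Theorem 3.4 hold too. The boundary $\rho_n^*$ is the expression above with $u^2=2\log\log n$.*

The value $s=1/2$ is admissible for every $\beta$. For example, with $d\asymp n^{3/4}$ and $\beta=1$ there are of order $n^{3/2}$ bivariate interactions. A departure from additivity of total size of order $n^{-1/12}$ can still be detected, however it is spread over them.

# 5 Conclusions

Interactions can be tested at the exact minimax level even when there are far too many of them to estimate. It is enough to fit the hypothesis and to estimate low-dimensional marginal densities consistently.

The results have limits. They concern the statistic (3), not the smooth backfitting statistic. For growing $d$ we treat only terms with at most two arguments. The ellipsoids use the cosine basis, so they impose boundary conditions when $\beta\ge3/2$. Optimality is minimax over the error laws in (A4), and a particular variance function may permit gains from further weighting. Finally, the theory is asymptotic, and we have not studied finite sample performance.

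# A Assumptions

The constants below do not depend on $n$.

(A1) All sets in $\mathcal S$ have at most $q_0$ elements, and $q$ is fixed. Either $d$ is bounded or $q_0=2$.

(A2) The densities $p_U$, $|U|\le4q_0$, lie between two positive constants and have a common modulus of continuity. The indices $1,\dots,d$ can be placed at distinct points of a lattice $\mathbb Z^\nu$, with the maximum distance, so that
$$
\sup|p_{U\cup U'}-p_Up_{U'}|\le Ce^{-c\operatorname{dist}(U,U')}
$$
for disjoint $U,U'$ with $|U\cup U'|\le4q_0$. The placement need not be known. The last condition is automatic for bounded $d$.

(A3) Every model function satisfies $\operatorname{Var}g(X)\ge c\sum_{U\ne\emptyset}\|g_U\|_2^2$.

(A4) $E[\varepsilon|X]=0$, $c_0\le E[\varepsilon^2|X]\le\sigma^2$ and $E[\varepsilon^4|X]\le C_0$, where $0<c_0<\sigma^2$ and $C_0>3\sigma^4$.

(A5) For some $\delta>0$ we have $\omega\ge n^\delta$, $N\le n^{1-\delta}$ and $N_*D\le n^{2-\delta}$. Also $H_U\ge2\ell\omega$ whenever $U\in\mathcal S_0$ is contained in a tested set.

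(A6) There is $v_0\in V$ with $\|m-\Delta-v_0\|_4\le n^{-\delta}r_n$.

# B Proofs

For functions of at most $4q_0$ variables, $\|\cdot\|_r$ is equivalent to the Lebesgue $L_r$ norm. Write $E_jg=\int gp_j\,dx_j$. If $g$ depends only on $x_S$, $|S|\le q_0$, then
$$
g_U=\prod_{j\in U}(I-E_j)\prod_{j\in S\setminus U}E_j\,g\qquad(U\subset S).
$$
These maps are bounded in $L_r$ for $1\le r\le\infty$. Put $[g]^2=\sum_{U\neq\emptyset}\|g_U\|_2^2$. Fejér means are positive, preserve constants, and converge uniformly on bounded equicontinuous families.

## B.1 Two Lemmas on the Design

**Lemma B.1.** *Under (A1) and (A2), every model function satisfies*
$$
\|g-Eg\|_r^2\le C\sum_{U\ne\emptyset}\|g_U\|_r^2,\qquad r=2,4 .
$$

*Proof.* For bounded $d$ use the triangle inequality. Let $q_0=2$, and consider nonempty sets $U_1,\dots,U_r$. Join points of their union that are at distance at most $t$, and call the connected components $t$-clusters. Let $t^*$ be the least integer $t\ge0$ such that every $t$-cluster meets $U_i$ for at least two indices $i$. We claim that
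$$
\Big|E\prod_{i=1}^r(g_{U_i}-Eg_{U_i})\Big|\le Ce^{-ct^*}\prod_{i=1}^r\|g_{U_i}\|_r.\tag{7}
$$
The factors may come from different model functions.

For $t^*=0$ this is Hölder's inequality. Otherwise some $(t^*-1)$-cluster $U'$ meets only one set, say $U_1$. It is at distance at least $t^*$ from the other points. By (A2), we may make $X_{U'}$ independent of the other coordinates, with an error bounded as in (7). Now integrate $g_{U_1}-Eg_{U_1}$ against $p_{U'}$. If $U'=U_1$, the result is zero. If $U'=\{j\}$ and $U_1=\{j,l\}$, the result is
$$
-Eg_{U_1}=-\int g_{U_1}(p_{jl}-p_jp_l)=O(e^{-ct^*})\|g_{U_1}\|_r .
$$
This proves (7).

Next, for nonnegative arrays $a_i(U)$,
$$
\sum_{(U_1,\dots,U_r):\,t^*=t}\ \prod_ia_i(U_i)\le C(1+t)^{8\nu}\prod_i\Big(\sum_Ua_i(U)^2\Big)^{1/2}.\tag{8}
$$
Indeed, choose a base point in each $t$-cluster. Record, for each element of each $U_i$, its cluster and its offset from the base point. There are at most $C(1+t)^{8\nu}$ such patterns. For a fixed pattern, $a_i(U_i)$ is a function of the base points of the clusters that $U_i$ meets, and each set arises from at most two arguments. Every base point occurs in at least two factors. Sum out the base points one at a time, using
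$$
\sum_y\prod_iA_i(y)\le\prod_i\Big(\sum_yA_i(y)^2\Big)^{1/2},
$$
which holds for two or more nonnegative factors. This gives (8). Expand $E(g-Eg)^r$ and combine (7) and (8). ∎

With (A3) we obtain $\operatorname{Var}g\asymp[g]^2$. Let $g_\theta=\sum\theta_k\phi_k$, so that $\Delta=Qg_\theta$. Within one tested set, $g_\theta-Qg_\theta$ is Lebesgue orthogonal to $g_\theta$. Different tested sets contribute different components of $Qg_\theta$. Hence $[\Delta]\asymp|\theta|$. Elements of $V$ have components only in $\mathcal S_0$, so
$$
c|\theta|\le\|\tilde\Delta\|_2\le\|\Delta-E\Delta\|_2\le C|\theta|.\tag{9}
$$

**Lemma B.2.** *Assume (A1) and (A2). Let $g=\sum_{S\in\mathcal A}g^S$, where $g^S$ is in the closed span of the $\phi_k$ with $S(k)=S$ and $k_*>K'$. As $K'\to\infty$, we have $\|g_S-g^S\|_2=o(1)\|g^S\|_2$. Moreover, uniformly over model functions $F$,*
$$
\Big|\operatorname{Cov}(Qg,F)-\sum_{S\in\mathcal A}\int g^SF_S\,p_S\Big|\le o(1)\Big(\sum_S\|g^S\|_2^2\Big)^{1/2}[F].
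$$

*Proof.* Each density in (A2) is within $\epsilon=o(1)$ of its Fejér mean of degree $\lfloor K'\rfloor$ in any one variable $x_j$. For $j\in S$, the integral over $x_j$ of $g^S$ times that mean vanishes. Thus $\|E_jg^S\|_2\le C\epsilon\|g^S\|_2$. This gives the first claim. By Lemma B.1, it also allows us to replace $Qg$ by $\sum_{S\in\mathcal A} g_S$.

Tested sets are maximal in $\mathcal S$. So if $U\ne S$, there is $j\in S\setminus U$. Approximating $p_{S\cup U}$ in $x_j$ gives $|E[g^SF_U]|\le C\epsilon\|g^S\|_2\|F_U\|_2$. Likewise $|Eg^S|\le C\epsilon\|g^S\|_2$. Therefore
$$
\Big|\operatorname{Cov}(g_S,F_U)-1\{U=S\}\int g^SF_Sp_S\Big|\le C\epsilon\|g^S\|_2\|F_U\|_2 .
$$
For bounded $d$, sum these bounds. For $q_0=2$, (7) lets us replace $\epsilon$ by $\min(\epsilon,e^{-ct^*})$. Then use (8) and $\sum_t(1+t)^{8\nu}\min(\epsilon,e^{-ct})\to0$. ∎

## B.2 Proof of Theorem 2.1

*Step 1: the pilot sample.* The $\hat p_S$ involve at most $n^2(\kappa+1)^q$ averages of bounded variables. By Hoeffding's inequality, all are within $n^{-1/8}$ of their means, except with negligible probability. On that event,
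$$
\max_S\sup|\hat w_Sp_S-1|=o(1).\tag{10}
$$
We condition on such a pilot sample.

*Step 2: the space $V$.* It is spanned by $1$ and $N-1$ uniformly bounded functions $\phi_k^c=\prod_{j\in\operatorname{supp}k}(\phi_{k_j}-E_j\phi_{k_j})$. For each $U$,
$$
\int\Big(\sum_{\operatorname{supp}k=U}z_k\phi_k^c\Big)^2dx\ge|z|^2 .
$$
By (A3), the covariance matrix of these functions is bounded below by $cI$. Hence an orthonormal basis $e$ of $V$ satisfies $|e(x)|^2\le CN$.

Each component $v_U$ of $v\in V$ involves at most $N_*$ of the $\phi_k^c$. So $\sup v_U^2\le CN_*\|v_U\|_2^2$, and Lemma B.1 and (A3) give
$$
\|v\|_4^4\le CN_*\|v\|_2^4\qquad(v\in V).\tag{11}
$$

*Step 3: proof of (a).* We have $|\mathcal K_1|\le D$ and $|\mathcal K_2|\le CD\ell^{q-1}/\log n$. By (A5), the entries of $\chi-Q\chi$ lie in $V$. Thus $\tilde\chi$ is also the residual of $Q\chi-EQ\chi$. Lemma B.1 gives
$$
\Gamma\preceq\sigma^2E\tilde\chi\tilde\chi^T\preceq\sigma^2\operatorname{Cov}(Q\chi)\preceq C\ell I .
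$$
Pointwise, $Q\chi-EQ\chi$ has squared length at most $CD$. Its projection onto $V$ has squared length at most $C\ell|e(x)|^2$. Hence
$$
\sup_x|\tilde\chi(x)|^2\le C\ell(D+N).\tag{12}
$$

The function $\chi_k^{(1)}$ contains only frequencies $l$ with $l_*>K-\kappa$. So (9) gives $\|\tilde\chi^{(1)}_k\|_2^2\ge c\lambda_k$. The diagonal of $\Gamma$ then shows that $\tau^2\ge cD$.

The rows and columns indexed by $\mathcal K_2$ contribute at most $C\ell^2|\mathcal K_2|=o(D)$ to $\|\operatorname{Cov}(Q\chi)\|_F^2$. By Lemma B.2 and (10), $\operatorname{Cov}(Q\chi^{(1)})$ is within $o(1)$ in operator norm, and so within $o(\sqrt D)$ in Frobenius norm, of the matrix with entries
$$
1\{S(k)=S(l)\}\sqrt{\lambda_k\lambda_l}\int\phi_k\phi_l/p_{S(k)} .
$$
This matrix has bounded operator norm. By $2\lambda_k\lambda_l\le\lambda_k^2+\lambda_l^2$ and Bessel's inequality, its squared Frobenius norm is at most $\sum_{\mathcal K_1}\lambda_k^2\int\phi_k^2p_{S(k)}^{-2}$. By equicontinuity, each integral is $J_{S(k)}+o(1)$. Since $\Lambda\asymp D$, (a) follows.

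*Step 4: proof of (b).* Put $f=m-v_0-E\Delta$. Then
$$
\|f\|_2\le C|\theta|+n^{-\delta}r_n,\qquad\|f\|_4\le\|\Delta-E\Delta\|_4+n^{-\delta}.
$$
For a sample of size $b'\in\{b-1,b\}$, let $\mathcal E$ be the event
$$
\sum_ie(X^i)e(X^i)^T\succeq\frac{b'}2I,\qquad\Big\|\sum_i\tilde\chi(X^i)\tilde\chi(X^i)^T\Big\|_{op}\le(b+D)\log^3n .
$$
We use the matrix Chernoff bounds of Tropp (2012). Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $A$, whose mean has extreme eigenvalues $a_-\le a_+$. Its least eigenvalue is below $a_-/2$ with probability at most $p\exp(-a_-/(8A))$. Its largest exceeds $t\ge8a_+$ with probability at most $p\exp(-t/A)$.

By Step 2, (12) and (A5), $\mathcal E^c$ has negligible probability. The entries of $\tilde\chi$ are bounded by a power of $n$, projections are contractions, and $\|f\|_4\le C$. By Cauchy–Schwarz, the contributions of $\mathcal E^c$ to the mean and covariance of $Z_a$ are negligible. We omit them.

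Fix a unit vector $z$ and let $h=z^T\tilde\chi$. Bold letters denote vectors of values in one group, and $\mathbf P$ is the least squares projection there. Then
$$
b\,z^TZ_a=\mathbf h^T\boldsymbol\varepsilon-(\mathbf P\mathbf h)^T\boldsymbol\varepsilon+\mathbf h^T(I-\mathbf P)\mathbf f.\tag{13}
$$
Since $E[he]=0$, we have $E|\sum_ih(X^i)e(X^i)|^2\le C\ell Nb$. Thus $E|\mathbf P\mathbf h|^2\le C\ell N$. Taking expectations in (13) gives
$$
|\mu-E[\tilde\chi f]|\le C(\ell N/b)^{1/2}\|f\|_2.\tag{14}
$$
This proves the bound on $\mu$. The second term in (13) contributes to $R_a$ a vector whose covariance has Frobenius norm at most $C\ell\sqrt D\,N/b^2$.

For the third term, leave out the first observation of the group. Let $\hat\chi$ and $\hat f$ be the prediction errors at $X^1$ of the regressions of $\tilde\chi$ and $f$ on $V$ over the other observations. Set both to zero if $\mathcal E$ fails for those observations. On $\mathcal E$, the least squares updating formula shows that adding the first observation changes the third term by $z^T\hat\chi\hat f/(1+l_1)$. Here
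$$
l_1=e(X^1)^T\Big\{\sum_{i\ge2}e(X^i)e(X^i)^T\Big\}^{-1}e(X^1)\in[0,CN/b].
$$
By the Efron–Stein inequality, the corresponding part of $R_a$ has covariance at most $\Psi/b$, where $\Psi=E[\hat f^2\hat\chi\hat\chi^T]$.

The prediction of $\tilde\chi(X^1)$ is a linear combination of the $\tilde\chi(X^i)$ whose squared coefficients sum to $l_1$. By (12) and the definition of $\mathcal E$,
$$
|\hat\chi|^2\le C(D+N)\log^3n .
$$
The bound on $\sum_ih(X^i)e(X^i)$ gives $E\hat\chi\hat\chi^T\preceq C\ell I$. On $\mathcal E$, the function $v\in V$ fitted to $f$ satisfies $\|v\|_2^2\le2(b-1)^{-1}\sum_{i\ge2}f(X^i)^2$. With (11) and $N_*\le b$, this yields
$$
E\hat f^2\le C\|f\|_2^2,\qquad E\hat f^4\le C(\|f\|_4^4+N_*\|f\|_2^4).
$$

If $N>D$, use $\|\Psi\|_F\le\operatorname{tr}\Psi\le CN(\log n)^3\|f\|_2^2$. If $N\le D$, take an independent copy $(\hat\chi',\hat f')$. By symmetry and $2\hat f^2\hat f'^2\le\hat f^4+\hat f'^4$,
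$$
\|\Psi\|_F^2=E[(\hat\chi^T\hat\chi')^2\hat f^2\hat f'^2]\le E[(\hat\chi^T\hat\chi')^2\hat f^4]\le C\ell D(\log n)^3E\hat f^4 .
$$
In both cases,
$$
b^2\|\operatorname{Cov}R_a\|_F^2\le(\log n)^C\big\{D(N/b)^2+D\|f\|_4^4+(DN_*+N^2)\|f\|_2^4\big\}.
$$
Now (b) follows from (A5) and $r_n^4=D/n^2$.

*Step 5: proof of (c).* By (14) and (A6), $|\mu-E[\tilde\chi\Delta]|=o(|\theta|+r_n)$. Also $E[\tilde\chi\Delta]=\operatorname{Cov}(Q\chi,\tilde\Delta)$ and $[\tilde\Delta]\le C|\theta|$. For a tested set $S$ we have $\tilde\Delta_S=m_S$, and $\int\phi_km_S=\theta_k$ if $\operatorname{supp}k=S$. Lemma B.2 and (10) therefore give
$$
\big|E[\tilde\chi^{(1)}\Delta]-(\sqrt{\lambda_k}\theta_k)_{k\in\mathcal K_1}\big|=o(|\theta|).\tag{15}
$$

The interval $(K,2K]$ contains $\lfloor K/\kappa\rfloor\to\infty$ disjoint intervals $(K',K'+\kappa]$. For one of them, the $\theta_k$ with $k_*$ in that interval have norm $o(|\theta|)$. Write $\theta=\theta^-+\theta^++\theta^\circ$. Here $\theta^-$ is the restriction to $\{k_*\le K',|k|\le\ell\omega\}\subset\mathcal K_2$, and $\theta^+$ is the restriction to $\{k_*>K'+\kappa\}$. Then $|\theta^\circ|=o(|\theta|)$. With the corresponding decomposition of $\Delta$,
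$$
\ell^{-1/2}(\theta^-)^TE[\tilde\chi^{(2)}\Delta]=\|\tilde\Delta^-\|_2^2+\operatorname{Cov}(\Delta^+,\tilde\Delta^-)+\operatorname{Cov}(\Delta^\circ,\tilde\Delta^-).
$$
By (9), the first term is at least $c|\theta^-|^2$ and the last is $o(|\theta||\theta^-|)$.

Apply Lemma B.2 to the middle term, and replace $p_S$ by $\mathcal Fp_S$. The total error is $o(|\theta||\theta^-|)$. Every frequency $l$ of $(\Delta^-)_S\,\mathcal Fp_S$ has $\min_{j\in S}l_j\le K'+\kappa$, so the remaining integrals vanish. Hence
$$
|E[\tilde\chi^{(2)}\Delta]|\ge\sqrt\ell\,\big(c|\theta^-|-o(|\theta|)\big)_+\ge\big(|\theta^-|-o(|\theta|)\big)_+
$$
once $\ell\ge c^{-2}$. Every $k\notin\mathcal K_1$ with $\lambda_k>0$ lies in the index set of $\theta^-$. Together with (15), this proves (c). ∎

## B.3 Proof of Theorems 3.1 and 3.2

We use the martingale method of Hall (1984), in a form that will also serve for the lower bounds.

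**Proposition B.1.** *Let $Z_a=\mu+Z_a^0+R_a$, $a\le B$, where the pairs $(Z_a^0,R_a)$ are i.i.d. and centered. Let $Z_a^0$ be an average of $b$ independent copies of a centered vector $\zeta$ with covariance $\Gamma$. Put $\tau=\|\Gamma\|_F>0$, and let $\zeta'$ be a further independent copy. Suppose that $\gamma_n$ in (4) is at most $(\log n)^C$ and that*
$$
\|\Gamma\|_{op}+b\|\operatorname{Cov}R_a\|_F\le n^{-c}\tau,\qquad E(\zeta^T\Gamma\zeta)^2\le b\tau^4,\qquad E(\zeta^T\zeta')^4\le b^2\tau^4 .
$$
*Then the statistic (3) is within $CB^{-1/5}$ of $N(\gamma_n,1)$ in Kolmogorov distance. The conditional law of $T_n^*$ converges to $N(0,1)$ in probability.*

*Proof.* Put $W_{aa'}=(b/\tau)(Z_a^0)^TZ^0_{a'}$ for $a\ne a'$, and $W_{aa}=0$. Then $EW_{12}^2=1$. A sum of $b$ independent copies of a centered vector $\xi$ has fourth moment at most $3b^2(E|\xi|^2)^2+bE|\xi|^4$. Applying this to the two groups in turn gives
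$$
b^4\tau^4EW_{12}^4\le9b^4\tau^4+6b^3E(\zeta^T\Gamma\zeta)^2+b^2E(\zeta^T\zeta')^4 .
$$
So $EW_{12}^4\le16$. Also $EW_{12}W_{23}W_{34}W_{41}=\operatorname{tr}\Gamma^4/\tau^4\le n^{-2c}$.

The variables $d_a=\sum_{a'<a}W_{aa'}$ are martingale differences. Their variances sum to $s^2=B(B-1)/2$, and $Ed_a^4\le CB^2$. Their conditional variances sum to
$$
\hat s^2=\frac b{\tau^2}\sum_{a,a'}\big(B-\max(a,a')\big)(Z_a^0)^T\Gamma Z^0_{a'} .
$$
The diagonal terms contribute at most $CB^3$ to $\operatorname{Var}\hat s^2$, and the others at most $CB^4n^{-2c}$. By Heyde and Brown (1970), the Kolmogorov distance of $\sum d_a/s$ from $N(0,1)$ is at most
$$
C\Big\{s^{-4}\Big(\sum_aEd_a^4+\operatorname{Var}\hat s^2\Big)\Big\}^{1/5}\le CB^{-1/5}.
$$

Define $\hat W$ like $W$, with $Z_a$ in place of $Z_a^0$. For $a\ne a'$,
$$
\hat W_{aa'}=W_{aa'}+\gamma_n/s+\text{remainder}.
$$
For independent vectors, $E(\xi^T\xi')^2=\operatorname{tr}(E\xi\xi^T\,E\xi'\xi'^T)$. Hence the remainder has $L_2$ norm $O(n^{-c/3})$. Since $B=n^{o(1)}$, the sum of all absolute remainders is still polynomially small in $L_2$.

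Further, $\|W\|_F^2$ has mean $2s^2$ and variance $O(B^3)$, while $E\|\hat W-W\|_F^2\le(\log n)^C$. So with probability $1-O(B^{-1/2})$,
$$
T_n=\Big(\sum_a d_a/s+\gamma_n+O(B^{-1})\Big)\big(1+O(B^{-1/4})\big).
$$
As $(1+\gamma_n)B^{-1/4}=O(B^{-1/5})$, the first claim follows.

Finally, $E\operatorname{tr}W^4\le C(B^3+B^4n^{-2c})$. Therefore $\|\hat W\|_{op}/\|\hat W\|_F\to0$ in probability. A standardized quadratic form in independent signs, with a symmetric matrix of zero diagonal, is asymptotically normal when this ratio tends to zero (de Jong, 1987, Theorem 5.2). This gives the second claim. ∎

Apply the proposition with $\zeta=\varepsilon\tilde\chi(X)$. Theorem 2.1 gives the first condition and the bound on $\gamma_n$. By (A4) and (12),
$$
E(\zeta^T\Gamma\zeta)^2\le C\ell^2(D+N)\tau^2,\qquad E(\zeta^T\zeta')^4\le C\ell^2(D+N)^2\tau^2 .
$$
The other two conditions now follow from (A5) and $\tau^2\ge cD$. Under $H_0$, Theorem 2.1(b) gives $\gamma_n\le C\ell n^{-2\delta}$. Both theorems follow. ∎

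## B.4 Proof of Theorem 3.3

Riemann sums, over $\mathcal K$ or over $\mathcal K_1$, give
$$
\sum\lambda_kJ_{S(k)}\sim\frac{2\beta}{2\beta+q}\Omega_q\omega^qJ,\qquad
\frac{\sum\lambda_k^2J_{S(k)}}{\sum\lambda_kJ_{S(k)}}\to\frac{4\beta}{4\beta+q}.\tag{16}
$$
Consequently,
$$
u_n\sim\frac{4\beta}{4\beta+q}\cdot\frac{n\rho^2}{\sigma^2\sqrt{2\Lambda}}\asymp\frac{\rho^2}{r_n^2}.\tag{17}
$$

*Proof of (i).* The level is given by Theorem 3.2. For later use, we assume in what follows only that $u_n\ge c$. Then $r_n^2\le C\rho^2\asymp\omega^{-2\beta}$.

Under the alternative, $\sum_{|k|>\ell\omega}\theta_k^2\le C\ell^{-2\beta}\rho^2$. By Theorem 2.1(c) and (5),
$$
|\mu|^2\ge|\theta|^2-L^2(\pi\omega)^{-2\beta}-o(|\theta|^2)\ge\Big(\frac{4\beta}{4\beta+q}-o(1)\Big)|\theta|^2.\tag{18}
$$

We must also check the fourth moment conditions. Since $4\beta>q$, the Hausdorff–Young and Hölder inequalities give, for each tested set and each $x\ge1$,
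$$
\Big\|\sum_{S(k)=S}\theta_k\phi_k\Big\|_4^2\le C\Big(\sum_{S(k)=S}|\theta_k|^{4/3}\Big)^{3/2}\le Cx^{q/2}\sum_{S(k)=S}\big(1+(|k|/x)^{2\beta}\big)\theta_k^2 .
$$
Sum over $S$ and apply Lemma B.1. The choice $x=1$ gives $\|\Delta-E\Delta\|_4\le C$, as Theorem 2.1 requires. With $y=|\theta|^2/r_n^2$, the choice $x=\omega$ gives
$$
\|\Delta-E\Delta\|_4^2\le C\omega^{q/2}|\theta|^2\le C\omega^{q/2-2\beta}y\le n^{-c}y.\tag{19}
$$

Suppose $y\le\log^2n$. Then Theorems 3.1 and 3.2 apply, after decreasing $\delta$. By (17), (18) and Theorem 2.1(a), $\gamma_n\ge(1-o(1))u_n$. This gives the stated power.

Suppose $y>\log^2n$. Theorem 2.1, (18) and (19) give
$$
\|\operatorname{Cov}Z_a\|_F/B\le C(1+n^{-c}y)r_n^2\le C|\mu|^2/\log^2n .
$$
Divide the numerator and denominator of (3) by $B(B-1)$. The numerator then has mean $|\mu|^2$ and variance at most
$$
4|\mu|^2\|\operatorname{Cov}Z_a\|_F/B+4\|\operatorname{Cov}Z_a\|_F^2/B^2=o(|\mu|^4).
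$$
The denominator has second moment at most $4B^{-2}(|\mu|^2+\|\operatorname{Cov}Z_a\|_F)^2\le C|\mu|^4/\log^4n$. So $P(T_n>\log n)\to1$. The bootstrap quantile is at most $\alpha^{-1/2}$ by Chebyshev's inequality, and the power tends to one. ∎

*Proof of (ii).* Replace $(\rho,L)$ by $((1+\eta)\rho,(1-\eta)L)$ in (5), for a small fixed $\eta>0$, and keep the notation. This multiplies $u_n$ by a factor that tends to one as $\eta\to0$. It therefore suffices to use alternatives with
$$
|\theta|^2=(1+o(1))\rho^2,\qquad\sum(\pi|k|)^{2\beta}\theta_k^2=(1+o(1))L^2.\tag{20}
$$

*Step 1: the prior.* Form $\chi^{(1)}$ with $w_S=\mathcal F(1/p_S)$ in place of $\hat w_S$. Let $\chi^\circ=Q\chi^{(1)}-EQ\chi^{(1)}$ and $\Sigma=\operatorname{Cov}\chi^\circ$. Step 3 of Section B.2 shows that
$$
\|\Sigma\|_{op}\le C,\qquad cD\le\|\Sigma\|_F^2\le(1+o(1))\Lambda .
$$
For a vector $\xi$ of independent uniform signs, put
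$$
m_\xi=\sqrt t\,\xi^T\chi^\circ,\qquad t=\rho^2\Big/\sum_{\mathcal K_1}\lambda_kJ_{S(k)}\asymp\rho^2/D .
$$
The function $m_\xi-Qm_\xi$ is constant, so (A6) holds. The vector $\theta$ consists of the cosine coefficients of $\sqrt t\,\xi^T\chi^{(1)}$.

The frequencies of $w_S\phi_k$ are within $\kappa$ of $k$ in each coordinate, and $\int w_S^2\phi_k^2=J_S+o(1)$. By (5) and (16), the two sums in (20) have the required expectations. Each is a positive semidefinite quadratic form in $\xi$ whose operator norm is at most $C/D$ times its trace. Their relative variances are thus $O(1/D)$. The same holds for $|\Sigma\xi|^2$, which has mean $\|\Sigma\|_F^2$.

For fixed $x$, $m_\xi(x)$ is a sum of independent signs with variance at most $C\rho^2\le n^{-c}$. Let $\bar m_\xi=m_\xi1\{|m_\xi|\le\log^{-2}n\}$. By the inequalities of Hoeffding, Markov and Chebyshev, there is a set $\Xi$ of probability $1-o(1)$ on which, uniformly, (20) holds, $|\Sigma\xi|^2\sim\|\Sigma\|_F^2$, and $P(m_\xi(X)\ne\bar m_\xi(X))$ is negligible. Our prior is the law of $\xi$ given $\Xi$.

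*Step 2: the errors.* Let $\psi(y)=y1\{|y|\le\log n\}/E_0[Y^21\{|Y|\le\log n\}]$, where $E_0$ refers to $P_0$. Then $\iota:=E_0\psi^2\to\sigma^{-2}$.

Where $m_\xi(x)=\bar m_\xi(x)$, let $Y$ have conditional density $1+m_\xi(x)\psi(y)$ with respect to $N(0,\sigma^2)$. Elsewhere let $Y$ be $N(m_\xi(x),\sigma^2)$. The conditional mean is $m_\xi(x)$, and the variance is $\sigma^2-m_\xi(x)^2$ or $\sigma^2$, respectively. The fourth central moment is $3\sigma^4+o(1)$. So these laws satisfy (A4).

For $\xi,\xi'\in\Xi\cup\{0\}$, let $P_{\xi,\xi'}$ have density proportional to $(1+\bar m_\xi\psi)(1+\bar m_{\xi'}\psi)$ with respect to $P_0$. This density is $1+o(1)$ uniformly. For $n$ observations, the law just constructed is at negligible total variation distance from $P_{\xi,0}$. Let
$$
\mathcal L=E_\xi\Big[\prod_i\{1+\bar m_\xi(X^i)\psi(Y^i)\}\ \Big|\ \Xi\Big].
$$
The minimal power of a test $\varphi$ is then at most $E_0[\mathcal L\varphi]+o(1)$.

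*Step 3: the second moment.* Put $A=n\iota t\Sigma$ and $\tilde u=\|A\|_F/\sqrt2$. By (16) and (17),
$$
cu_n\le\tilde u\le(1+o(1))u_n,\qquad\|A\|_{op}\le Cu_n/\sqrt D .
$$
The $m_\xi$ are bounded by a power of $n$. So for $\xi,\xi'\in\Xi$,
$$
(1+\iota E[\bar m_\xi\bar m_{\xi'}])^n\le(1+o(1))\exp(\xi^TA\xi').
$$
For any matrix $A$ with $\|A\|_{op}<1$, the bound $\cosh x\le e^{x^2/2}$ lets us replace first $\xi$ and then $\xi'$ by Gaussian vectors. For unconditioned independent sign vectors this gives
$$
E\exp(\xi^TA\xi')\le\det(I-AA^T)^{-1/2}\le\exp\Big\{\frac{\|A\|_F^2}{2(1-\|A\|_{op}^2)}\Big\}.\tag{21}
$$
Hence $E_0\mathcal L^2\le(1+o(1))e^{\tilde u^2}$.

*Step 4: an auxiliary statistic.* Let $T^\circ$ be (3), computed from the group averages of $\psi(Y)\chi^\circ(X)$. This vector has squared length at most $CD\log^2n$. Under $P_{\xi,\xi'}$, its second moment matrix lies between $(1\pm o(1))\iota\Sigma$. Since $E_0\psi=E_0\psi^3=0$, its mean is $(1+o(1))\iota\sqrt t\,\Sigma(\xi+\xi')$ up to a negligible term. The mean has length $O(\rho)$.

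As $cn^\delta\le D\le Cn^{2-\delta}$, Proposition B.1 applies with $R_a=0$. Under $P_{\xi,\xi'}$, the law of $T^\circ$ is within $CB^{-1/5}$ of $N(\gamma,1)$ in Kolmogorov distance, where
$$
\gamma=(1+o(1))\,\tilde u\,|\Sigma(\xi+\xi')|^2/\|\Sigma\|_F^2+o(1).\tag{22}
$$

*Step 5: conclusion.* Pass to a subsequence along which $\tilde u\to u_0\le u$. By (22), $T^\circ$ tends in law to $\mathcal N\sim N(0,1)$ under $P_0$, and to $\mathcal N+u_0$ under the mixture. For $x_0>z_\alpha$, let $F(x)=\exp\{u_0\min(x,x_0)-u_0^2/2\}$. Then
$$
\limsup E_0\{\mathcal L-F(T^\circ)\}^2\le e^{u_0^2}-2EF(\mathcal N+u_0)+EF(\mathcal N)^2 ,
$$
and the right side tends to zero as $x_0\to\infty$.

For a test $\varphi$ we have $F(T^\circ)\varphi\le F(z_\alpha)\varphi+\{F(T^\circ)-F(z_\alpha)\}_+$. If $E_0\varphi\le\alpha+o(1)$, it follows that
$$
\limsup E_0[F(T^\circ)\varphi]\le E[F(\mathcal N)1\{\mathcal N>z_\alpha\}]\le\Phi(u_0-z_\alpha).
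$$
Let $x_0\to\infty$ and then $\eta\to0$. ∎

## B.5 Proof of Theorem 3.4

The preceding estimates are uniform in $\beta\in[\beta_1,\beta_2]$ and in $L$ over compact subsets of $(0,\infty)$. If $u_n^2\asymp\ell$, then (5) gives $\omega^{4\beta+q}\asymp n^2/(M\ell)$. In particular $\omega/\omega_-\to\infty$ and $\omega/\omega_+\to0$.

*Proof of (i).* By Theorem 3.1, the size is at most
$$
G\{1-\Phi(\sqrt{2\log G})+CB^{-1/5}\}\to0 .
$$
For $\rho=(1+\eta)\rho_n^*$ we have $u_n\ge(1+\eta)\sqrt{2\ell}$. Round $\beta$ and $\omega$ up to the grid. This increases every $\lambda_k$ and multiplies $\Lambda$ by $1+o(1)$. Apply the proof of Theorem 3.3(i) to this statistic. Either it is asymptotically normal with variance one and mean at least $(1-o(1))u_n$, or it exceeds $\log n$ with probability tending to one. Since $\log G\le(1+o(1))\ell$, the power tends to one.

*Proof of (ii).* Take $G'=\lfloor\log n/\ell^2\rfloor$ equally spaced values of $\beta$ in $[\beta_1,\beta_2]$. For each, carry out Steps 1–4 of the proof of Theorem 3.3(ii), starting from $\rho=(1-\eta)\rho_n^*$. These steps remain valid for $u_n^2\asymp\ell$. Index the resulting objects by $i$. If the initial change of $(\rho,L)$ is small enough, then
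$$
c\ell\le\tilde u_i^2\le2(1-\eta)\ell .
$$

We have $\log(n^2/M)\ge\delta\log n$. Hence distinct values of $\log D_i$ differ by at least $c\ell^2$. The matrix $A_{ij}=n\iota\sqrt{t_it_j}\,E[\chi_i^\circ(\chi_j^{\circ})^T]$ has squared operator norm at most $C\ell(D_iD_j)^{-1/2}$ and rank at most $\min(D_i,D_j)$. So $\|A_{ij}\|_F\to0$ uniformly for $i\ne j$. By (21),
$$
E_0\mathcal L_i\mathcal L_j\le1+o(1)\qquad(i\ne j).
$$

Let $\mathcal E_i=\{T_i^\circ\le(1+\eta/4)\tilde u_i\}$. By (22), $E_0[\mathcal L_i1_{\mathcal E_i}]\to1$ uniformly. Moreover,
$$
E_0[\mathcal L_i^21_{\mathcal E_i}]\le(1+o(1))\,E_{\xi,\xi'}\big[1\{\xi,\xi'\in\Xi_i\}\exp(\xi^TA_i\xi')P_{\xi,\xi'}(\mathcal E_i)\big].
$$
Pairs with $|\xi^T\Sigma_i^2\xi'|>D_i^{3/4}$ have probability $O(D_i^{-1/2})$. They contribute $o(1)$, by Cauchy–Schwarz and (21) applied to $2A_i$. For the other pairs, (22) gives $\gamma=(2+o(1))\tilde u_i$, and therefore
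$$
P_{\xi,\xi'}(\mathcal E_i)\le\exp\{-(1-\eta/4-o(1))^2\tilde u_i^2/2\}+CB^{-1/5}.
$$
It follows that
$$
E_0[\mathcal L_i^21_{\mathcal E_i}]\le\exp\{(1/2+\eta/4+o(1))\tilde u_i^2\}+o(1)\le(\log n)^{1-\eta/2+o(1)}=o(G').
$$
Thus $\bar{\mathcal L}=G'^{-1}\sum_i\mathcal L_i1_{\mathcal E_i}$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It tends to one in $L_2$. The minimal power of any test $\varphi$ is at most $E_0[\bar{\mathcal L}\varphi]+o(1)=E_0\varphi+o(1)$. ∎

## B.6 Proofs for Section 4

*Proof of Proposition 4.1.* In case (i), (A2) is immediate. Also $p\ge c\prod_jp_j$, and the components $g_U$ are orthogonal under the product measure. This gives (A3).

In case (ii), the multi-step transition densities are bounded above and below and are equicontinuous. By Doeblin's argument, $|p(x_l|x_j)-p_l(x_l)|\le Ce^{-c(l-j)}$ for $j<l$. Write $p_{U\cup U'}$ and $p_Up_{U'}$ as products of marginal and transition densities. In the first product, replace each transition between $U$ and $U'$ by the marginal density of its end point. In the second, do so for each transition that jumps over a point of the other set. The two results coincide, which proves (A2).

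For bounded $d$, (A3) follows as in case (i). Let $q_0=2$. We use the weights of marginal integration (Linton and Nielsen, 1995). For a pair $U$, let $h_U$ be $g_U$ centered in each variable with respect to Lebesgue measure. Then $g_U=\prod_{j\in U}(I-E_j)h_U$, so $\|g_U\|_2\le C\|h_U\|_2$.

Put $F_U=h_U/p(x_U|x_{-U})$. This function is orthogonal to every function that omits a variable of $U$. Hence $\operatorname{Cov}(F_U,g)=\int h_U^2$. The conditional density is bounded below and depends only on the coordinates in $U$ and their neighbors. So each $F_U$ is orthogonal to all but a bounded number of the other $F_{U'}$. Therefore
$$
\sum_{|U|=2}\int h_U^2=\operatorname{Cov}\Big(\sum_{|U|=2}F_U,\ g\Big)\le C\Big(\sum_{|U|=2}\int h_U^2\Big)^{1/2}(\operatorname{Var}g)^{1/2}.
$$
This bounds the pair components as required. By Lemma B.1, the additive part of $g$ then has variance at most $C\operatorname{Var}g$. Repeating the argument for that part, with singletons, proves (A3). ∎

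*Proof of Corollary 4.1.* Put $x=n/d\ge n^{\delta_0}$. We have $J\asymp M\asymp d^2$, $\omega\asymp x^{1/(2\beta+1)}$ and $r_n\asymp x^{-\beta/(2\beta+1)}$. Since $\beta>1/2$ and $1/2<\vartheta<1$, for large $n$,
$$
H\ge2\ell\omega,\qquad N/n\le Cx^{\vartheta-1},\qquad N_*D/n^2\le Cx^{\vartheta-2+2/(2\beta+1)} .
$$
Both exponents are negative, so (A5) holds.

Jackson's theorem, applied to the even extension of $m_j$, gives a cosine polynomial of degree $H$ with uniform error at most $CC_jH^{-s}$. By Lemma B.1, the sum of the centered errors has $L_4$ norm at most $Cx^{-s\vartheta}$. This gives (A6).

The lower bounds use only distributions with zero main effects, and these satisfy (6). The formula for $\rho_n$ is (5) with $q=2$ and $\Omega_2=\pi/4$. In the adaptive case, the same calculations at $\omega_+$ and $\omega_-$ verify (A5) and (A6) on the whole range. ∎
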